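# Optimal contracts without a shutdown clause

Claude

*Autonomous unpublished manuscript*

**Abstract.** How should an agent be paid when production may be shut down and the contract cannot refer to the date of the shutdown? In the Holmström–Milgrom model with an exogenous shutdown, Martin and Villeneuve found that the optimal wage is linear in final output and in the lifetime of the project. We consider their model with an exponential lifetime, no maturity, a finite value and an effort bound of at least twice the first-best effort, and we let the wage be an arbitrary function of final output alone. Unless their coefficient on the lifetime vanishes, every optimal wage has a kink exactly at the initial output, with the sign of that coefficient. The missing clause is thus replaced by at-the-money options. An optimal wage exists, and is analytic away from this kink, in two cases: when the agent's risk aversion times his cost parameter exceeds one and the effort bound is large enough, and when the shutdown intensity is high. In the high-intensity limit we find the wage and the cost of the missing clause in closed form.

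## 1 Introduction

The closures of 2020 struck many contracts that said nothing about a halt in production. Such silence is not always an oversight. The date at which a business ceased to be viable can be hard to establish before a court, and managers are often paid in securities, whose payoff depends on what the firm ends up being worth and not on how long it operated. An agent who works until an uncertain date then bears a risk that no clause shares with him. This paper asks what the wage should look like in that case.

With a fixed horizon, Holmström and Milgrom [14] showed that a principal with CARA utility loses nothing by paying a CARA agent on final output alone. Hellwig and Schmidt [12] examined the discrete-time foundations of this aggregation result. Martin and Villeneuve [18] added an independent shutdown and found that two aggregates are then used, output and lifetime, both linearly. Their proof follows the method of Sannikov [20] and of Cvitanić, Possamaï and Touzi [7], which Lin, Ren, Touzi and Yang [17] extended to random horizons. Random termination also appears in the recent work of Gennaro and Mastrolia [10] and of Bonatti, Cetemen and Toikka [1]. In these random-horizon models the wage may depend on the termination date, and the principal steers the agent's continuation value freely through time. She can no longer do so when she must choose a single function of output. Constraints on contracts have been studied by Kršek and Possamaï [16], who obtain existence through randomisation, and by Bovo, De Angelis and Villeneuve [4], who impose limited liability. Options, for their part, are known to arise in static models from limited liability, as in Innes [15], or from particular preferences and distributions, as in Hemmer, Kim and Verrecchia [13]. Hall and Murphy [11] discuss why they are nearly always granted at the money.

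We are not aware of an earlier study of the shutdown model with a non-contractible shutdown date. We take an exponential lifetime and no maturity, and optimise over all Borel functions of final output, under the two standing assumptions of Section 2.2. Let $b^*$ be the coefficient of the lifetime in the wage of [18]. Our main result is that, if $b^*\neq0$, every optimal wage has a kink at the initial output, with the sign of $b^*$. The agent is therefore long at-the-money calls when the clause would have rewarded a long lifetime, and short when it would have penalised one. The reason is that an output far from its starting point, on either side, is evidence of a long lifetime. The proof rests on translation invariance: since the principal can shift the wage schedule, total surplus is maximal at the initial output, and the optimality conditions have a first integral.

Existence is a separate question, because maximising sequences could concentrate large punishments on a point or send them to infinity, as in Mirrlees [19]. We exclude both possibilities when $\gamma_A\kappa>1$ and the effort bound is large enough, and for all preferences when the shutdown intensity is high. In the latter regime the wage has an explicit limiting shape. We do not prove existence in the remaining cases, or uniqueness, and we do not treat a finite maturity.

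Section 2 sets out the model and Section 3 solves a benchmark with prescribed effort. Section 4 contains the kink and existence theorems, and Section 5 the high-intensity regime. The agent's problem is treated in the Appendix.

## 2 The Model

The model is that of [18] with two changes: the relationship ends only at the shutdown, and the wage depends only on final output.

### 2.1 Probability setup

Let $X$ be the canonical process on $C(\mathbb R_+)$, with filtration $\mathbb F$, and let $\tau$ be an independent exponential time with parameter $\lambda>0$. An effort is an $\mathbb F$-predictable process $a$ with values in $[-A,A]$. Under $\mathbb P^a$, the process $X_t-\int_0^ta_u\,du$ is a Brownian motion, and $\tau$ is still exponential and independent of $X$. Output at time $t$ is $X_{t\wedge\tau}$. We normalise the initial output to $0$.

### 2.2 Principal-Agent Problem

A wage is a Borel function $w:\mathbb R\to\mathbb R$, and the agent receives $w(X_\tau)$. Wages that agree almost everywhere are identified. The utilities are $U_A(x)=-e^{-\gamma_Ax}$ and $U_P(x)=-e^{-\gamma_Px}$, and effort costs $\kappa a^2/2$ per unit of time, with $\gamma_A,\gamma_P,\kappa>0$. The agent solves
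$$V^A(w)=\sup_a\mathbb E^a\Big[U_A\Big(w(X_\tau)-\int_0^\tau\tfrac\kappa2a_t^2\,dt\Big)\Big].$$
When this value is finite he has a unique best reply $a^w$ (Lemma 4.1). A wage is *optimal* if it maximises $\mathbb E^{a^w}[U_P(X_\tau-w(X_\tau))]$ subject to $V^A(w)\ge U_A(y_{PC})$.

We abbreviate
$$\alpha=\gamma_A,\quad \gamma=\gamma_P,\quad k=1/\kappa,\quad \nu=\alpha-k,\quad c=\alpha+\gamma,\quad D=c+k,$$
$$s=\frac\gamma c,\quad \Gamma=\frac{\alpha\gamma}{c},\quad z=\frac{\gamma+k}{D},\quad g^*=\frac{Dz^2-\gamma}{2},\quad b^*=\frac{\nu z^2}{2}+sg^*.$$

**Standing assumptions.** We assume that $A\ge2k$, and that some acceptable wage gives the principal a finite expected utility. The second assumption holds whenever $2\lambda>\alpha\nu$, since the project can then be sold to the agent.

**Remark 2.1.** With maturity $T$ and unrestricted contracts, the optimal wage of [18], written in terms of output, is
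$$W^*=\text{constant}+zX_{T\wedge\tau}+b^*\,(T\wedge\tau).$$
We call the last term the shutdown clause. The *surplus*, meaning the sum of the two certainty equivalents, is $-\Gamma^{-1}\log\mathbb E[e^{-\Gamma g^*(T\wedge\tau)}]$. If $\lambda+\Gamma g^*>0$, it converges as $T\to\infty$ to
$$S^*=\Gamma^{-1}\log(1+\Gamma g^*/\lambda).$$
Both signs of $b^*$ occur. Indeed $2cb^*=z^2(\alpha\nu+2k\theta-\theta^2)$ with $\theta=\alpha\gamma/(\gamma+k)\in(0,\alpha)$. Hence $b^*>0$ if $\gamma_A\kappa\ge1$, while $b^*<0$ if $\gamma_A\kappa<1$ and $\gamma_P$ is small.

## 3 Optimal contracting with a prescribed effort

The role of options is already visible when there is no incentive problem. Suppose that the agent is bound to a constant effort $\bar a\ne0$. Assuming that the second radicand is positive, set
$$\omega=\sqrt{\bar a^2+2\lambda},\qquad \hat\omega=\sqrt{\omega^2-\alpha\kappa\bar a^2}.$$

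**Lemma 3.1.** *If $|\bar a-\Gamma|<(1-s)\omega+s\hat\omega$, the principal's best wage for the prescribed effort $\bar a$ is*
$$w(x)=\text{constant}+sx+\frac{\omega-\hat\omega}{c}|x|.$$

*Proof.* The density of $X_\tau$ is $\pi(x)=\lambda\omega^{-1}e^{\bar ax-\omega|x|}$. Weighting by $e^{\alpha\kappa\bar a^2\tau/2}$ turns it into $\hat\pi(x)=\lambda\hat\omega^{-1}e^{\bar ax-\hat\omega|x|}$. By Hölder's inequality, the two disutilities satisfy
$$\Big(\int\hat\pi e^{-\alpha w}\Big)^s\Big(\int\pi e^{\gamma(w-x)}\Big)^{1-s}\ge\int\hat\pi^s\pi^{1-s}e^{-\Gamma x}.$$
The right side is finite by assumption. Equality holds exactly when $e^{cw-\gamma x}$ is proportional to $\hat\pi/\pi$. ∎

This is Borch's rule [2], and the wage consists of cash, shares and at-the-money calls. Under moral hazard, a nonlinear wage makes effort depend on current output, so the law of $X_\tau$ and the cost of effort both depend on the whole schedule.

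## 4 Optimal contracting under moral hazard

### 4.1 Main results

**Theorem 4.1.** *Under the standing assumptions, let $w$ be an optimal wage.*

1. *If $b^*=0$, then $w$ is affine with slope $z$.*
2. *If $b^*\ne0$, there is $\varepsilon>0$ such that $w$ is continuous on $[-\varepsilon,\varepsilon]$ and real-analytic on $[-\varepsilon,0]$ and on $[0,\varepsilon]$. Moreover $w'(0+)-w'(0-)$ is nonzero and has the sign of $b^*$.*

**Theorem 4.2.** *In addition to the standing assumptions, suppose that*
$$\gamma_A\kappa>1\quad\text{and}\quad A>k\sqrt{2\lambda/(\alpha\nu)}.\tag{H}$$
*Then an optimal wage exists. Every optimal wage is real-analytic on each of the two closed half-lines, and is the sum of a $C^1$ function and a strictly positive multiple of $x^+$.*

We prove both theorems by rewriting the principal's problem as a variational problem in the output variable. As in Carr [5], the exponential horizon removes time from the equations.

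### 4.2 Incentive profiles

Let $a(p)$ be the projection of $kp$ on $[-A,A]$, and put
$$H(p)=a(p)p-\tfrac\kappa2a(p)^2,\qquad F(p)=\alpha p^2-2H(p)-2\lambda/\alpha .$$
The ratio $F(p)/p^2$ increases strictly with $|p|$, from $-\infty$ to $\alpha$. So $F$ has exactly two zeros $\pm\bar p$. Under (H) we have $k\bar p<A$ and $F(p)=\nu(p^2-\bar p^2)$ on $[-\bar p,\bar p]$.

**Lemma 4.1.** *Suppose that $V^A(w)>-\infty$, and let $y(x)$ be the agent's certainty equivalent when output starts from $x$. Then $y$ is finite and $C^1$. Its derivative $p$ is bounded and locally absolutely continuous, and*
$$p'=F(p)+\frac{2\lambda}{\alpha}e^{\alpha(y-w)}.\tag{4.1}$$
*The unique best reply is $a(p(X_t))$.*

This lemma and the next are proved in the Appendix. We call *profile* a bounded function $p$, locally of bounded variation, such that
$$dp=\Big(F(p)+\frac{2\lambda}\alpha q\Big)dx+\mu,\tag{4.2}$$
where $q\ge0$ and $\mu$ is a nonnegative singular measure. Necessarily $|p|\le\bar p$: a value above $\bar p$ would make $p$ unbounded to the right, and a value below $-\bar p$ would make it unbounded to the left. With a profile we associate
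$$y(x)=\int_0^xp,\qquad w=y-\alpha^{-1}\log q,\qquad f=\lambda e^{\gamma(w-x)}.$$
Let $\mathcal P$ be the set of profiles. Let $\mathcal P_0$ be the subset of *implementable* ones, which come from a wage through Lemma 4.1. Both sets are invariant under translations.

**Lemma 4.2.** *A profile with $\mu=0$ and $q>0$ a.e. is implementable in each of the following cases:*

*(a) $q$ is bounded away from zero;*

*(b) near each of $\pm\infty$, it coincides with a translate of an implementable profile;*

*(c) (H) holds and $\int_0^\infty(\bar p+p)=\int_{-\infty}^0(\bar p-p)=\infty$.*

Fix a profile, write $a=a(p(x))$, and let $L=\frac12\partial^2+a\partial-\lambda$. We recall the standard description of its Green function (see [3, Chapter II]). Let $\varphi_+$ and $\varphi_-$ be the decreasing and the increasing positive solutions of $L\varphi=0$. Then $\rho_\pm=-\varphi_\pm'/\varphi_\pm$ are the only positive and the only negative global solution of
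$$\rho'=\rho^2-2a\rho-2\lambda,$$
and $\sqrt{A^2+2\lambda}-A\le|\rho_\pm|\le\sqrt{A^2+2\lambda}+A$. The Green function is
$$G(x,\xi)=\frac{2}{\rho_+(\xi)-\rho_-(\xi)}\,\frac{\varphi_\pm(x)}{\varphi_\pm(\xi)}\qquad\text{for }\pm(x-\xi)\ge0.$$
Write $G=G(0,\cdot)$ and $\rho=\rho_\pm$ on $\{\pm x>0\}$, so that $G'=(2a-\rho)G$. If a sequence of drifts converges a.e., then $\rho_\pm$ and $G$ converge locally uniformly, by Ascoli's theorem and the uniqueness just stated.

Under the drift $a$, the density of $X_\tau$ is $\lambda G$. Adding a constant to the wage does not change effort, so the participation constraint binds. The principal's problem is therefore to minimise
$$\mathcal C(p)=\int_{\mathbb R}Gf\,dx$$
over $\mathcal P_0$, and her utility is $-e^{\gamma y_{PC}}\mathcal C(p)$.

Suppose that $\mathcal C(p)<\infty$, so that $q>0$ a.e. The function $V(x)=\int G(x,\xi)f(\xi)\,d\xi$ is then finite and solves $LV+f=0$. Differentiating under the integral gives
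$$V'(x)+\rho_\pm(x)V(x)=2\int_x^{\pm\infty}\exp\Big(\int_x^\xi(2a-\rho_\pm)\Big)f(\xi)\,d\xi.\tag{4.3}$$
We introduce
$$S=y-x-\gamma^{-1}\log V,\qquad r=-\frac{V'}{\gamma V},\qquad \psi=e^{\gamma S}q^{-1/(1-s)},$$
$$m=GV,\qquad n=\psi m,\qquad J(x)=\int_x^{\pm\infty}Gf\quad(\pm x>0),\qquad j=J/m.$$
Since $\mathcal C(p(\cdot+x))=e^{-\gamma S(x)}$, the number $S(x)$ is the surplus of the profile shifted by $x$. The function $r$ is the principal's exposure to output. At the shutdown, the agent's marginal utility is multiplied by $q$ and the principal's by $q\psi$, so Borch's rule would read $\psi\equiv1$.

The definitions, the equation for $V$ and (4.3) yield
$$S'=p+r-1,\qquad r'=\gamma r^2-2ar+\frac{2\lambda}\gamma(q\psi-1),\qquad q=e^{\Gamma S}\psi^{s-1},\tag{4.4}$$
and, away from $0$,
$$\rho_-<\gamma r<\rho_+,\quad 2J=(\rho-\gamma r)m,\quad m'=2(a-\gamma r)m-2J,\quad J'=-\lambda qn.\tag{4.5}$$
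The function $J$ has the sign of $x$, vanishes at $\pm\infty$, and jumps by $\mathcal C(p)$ at $0$.

Finally, let
$$g(p,r)=H(p)-\tfrac\alpha2p^2+a(p)r-\tfrac\gamma2r^2,\qquad h(\psi)=s\psi^{s-1}+(1-s)\psi^s\ge1.$$
Adding the equations for $p$ and $r$ gives
$$\tfrac12\,dS'=\Big[\frac\lambda\Gamma\big(e^{\Gamma S}h(\psi)-1\big)-g(p,r)\Big]dx+\tfrac12\mu.\tag{4.6}$$
When $|kp|\le A$, we have $g(p,r)=g^*(p+r)^2-\frac D2\big(p-z(p+r)\big)^2$. We write $g(p)=g(p,1-p)$ and, for $p\in[0,2]$,
$$b(p)=\frac{\nu p^2}2+sg(p)=\frac{\alpha\nu p^2+2\gamma kp(1-p)-\gamma^2(1-p)^2}{2c}.$$
Thus $g(z)=g^*$ and $b(z)=b^*$.

### 4.3 Optimality conditions

In this subsection $p$ minimises $\mathcal C$, either over $\mathcal P_0$ or over $\mathcal P$. In the first case, Lemma 4.2(a) and (b) show that all the competitors used below are implementable.

**Lemma 4.3.** *The function $S$ attains its maximum at $0$. The profile is continuous at $0$, and $p_0=p(0)$ satisfies*
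$$r(0)=1-p_0,\qquad e^{\Gamma S(0)}\le1+\Gamma g(p_0)/\lambda,\qquad 0<p_0<2.$$
*Moreover $g(p_0)\ge g(p_1)$ for every zero $p_1\in[0,2]$ of $b$.*

*Proof.* Comparison with translates gives $S\le S(0)$. By (4.6), $S'$ can only jump upwards, so it is continuous at $0$ and vanishes there. If the stated bound on $e^{\Gamma S(0)}$ failed, (4.6) would make $S$ strictly convex near its maximum.

Let $b(p_1)=0$, and suppose that $g(p_1)>g(p_0)$. Then
$$q_1:=1-\frac{\alpha\nu p_1^2}{2\lambda}=1+\frac{\Gamma g(p_1)}\lambda>e^{\Gamma S(0)}>0.$$
The constant $p_1$ is thus a profile with $q=q_1$. Its cost is
$$\frac{\lambda\,q_1^{-\gamma/\alpha}}{\lambda+\gamma kp_1(1-p_1)-\gamma^2(1-p_1)^2/2}=q_1^{-\gamma/\Gamma}<e^{-\gamma S(0)},$$
which contradicts optimality.

Since $b(0)<0$ and $2cb(s)=k\Gamma s>0$, there is a zero $p_1\in(0,s)\subset(0,z)$. Hence $g(p_0)>g(0)=-\gamma/2$. On the other hand,
$$g(p)=a(p)-\tfrac\kappa2a(p)^2-\tfrac\alpha2p^2-\tfrac\gamma2(1-p)^2$$
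is at most $-\gamma/2$ outside $(0,2)$, because $A\ge2k$. ∎

Let $I$ be the largest open interval containing $0$ on which both one-sided limits of $|kp|$ are less than $A$.

**Lemma 4.4.** *On $I$ we have $\mu=0$, the function $\psi$ is continuous and positive, and $p$ is $C^1$. On $I\setminus\{0\}$,*
$$\tfrac12\psi'=(k+\gamma)r-\alpha p+(\psi-1)(\gamma r-\alpha p+j),\tag{4.7}$$
$$j'=2j^2-2j(kp-\gamma r)-\lambda q\psi,\tag{4.8}$$
$$S''+2jS'+(\psi-1)p'=0.\tag{4.9}$$
*The functions $p,r,S,\psi,j$ are analytic on each side of $0$, up to $0$. Finally, $I$ has no finite endpoint near which, from inside $I$, $|kp|$ stays away from $A$ and $\psi$ stays away from $0$.*

*Proof. Step 1: a comparison formula.* Let $\tilde p$ be a profile, and let $\hat S$ be locally Lipschitz with a derivative locally of bounded variation. Assume that near each of $\pm\infty$ the pair $(\tilde p,\hat S)$ is a translate of $(p,S)$. Put $\hat r=1+\hat S'-\tilde p$, $\hat V=e^{\gamma(\tilde y-x-\hat S)}$ and
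$$R=\tfrac12\,d\hat r+\Big[a(\tilde p)\hat r-\tfrac\gamma2\hat r^2+\frac\lambda\gamma\big(1-e^{\gamma\hat S}\tilde q^{-\gamma/\alpha}\big)\Big]dx.$$
By (4.4), $R$ vanishes wherever the pair is locally a translate of $(p,S)$. Assume that $R$ is a finite measure.

We have $\tilde L\hat V+\tilde f=-\gamma\hat VR$. Relation (4.3) only involves data on the half-line beyond $x$, so near $\pm\infty$ it holds for $\hat V$ as well as for $\tilde V$. Hence $\tilde V-\hat V$ is a multiple of $\tilde\varphi_\pm$ there, and
$$\mathcal C(\tilde p)=e^{-\gamma\hat S(0)}-\gamma\int\tilde G\hat V\,dR.\tag{4.10}$$

*Step 2: local variations.* Let $K=[x_1,x_2]$ be such that $|kp|$ stays away from $A$ on $(x_1,x_2)$. Let $B=K\cap\{q>\delta\}$, where $\delta>0$ is small enough for $B$ to have positive measure. Consider a measure $\chi=\chi_0\,dx-t\mu|_K$, where $t\in\{0,1\}$, the function $\chi_0$ is bounded and vanishes off $B$, and $\int e^{-2\nu y}d\chi=0$. The solution of
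$$d\eta=2\nu p\eta\,dx+\chi,\qquad\eta(x_1-)=0,$$
then vanishes off $K$.

For small $\varepsilon>0$, solve
$$d\eta_\varepsilon=(2\nu p\eta_\varepsilon+\nu\eta_\varepsilon^2+c_\varepsilon1_B)\,dx+\varepsilon\chi,\qquad\eta_\varepsilon(x_1-)=0.$$
The intermediate value theorem provides $c_\varepsilon=O(\varepsilon^2)$ such that $\eta_\varepsilon(x_2+)=0$. Then $\eta_\varepsilon=\varepsilon\eta+O(\varepsilon^2)$, and $\tilde p=p+\eta_\varepsilon$ is a profile with $\tilde q=q+\frac{\alpha}{2\lambda}(\varepsilon\chi_0+c_\varepsilon1_B)$.

Take $\hat S=S$. Up to $O(\varepsilon^2)$ in total variation,
$$R=\varepsilon\Big(-\tfrac12d\eta+\big[(kr-kp+\gamma r)\eta+\tfrac12\psi\chi_0\big]dx\Big).$$
Insert this in (4.10) and integrate by parts using (4.5). With $\Theta=krm-J$, optimality gives
$$\int_K\big(\Theta\eta+\tfrac12n\chi_0\big)dx\le0.$$
If $N$ is a primitive of $2\Theta e^{2\nu y}$, then $\int\Theta\eta=-\frac12\int Ne^{-2\nu y}d\chi$. Taking $t=0$, both signs of $\chi_0$, and $\delta\downarrow0$, we find that $ne^{2\nu y}-N$ is a.e. constant. So $n$ has a nonnegative Lipschitz version on $K$, with
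$$(ne^{2\nu y})'=2\Theta e^{2\nu y}.\tag{4.11}$$
Taking $t=1$ now gives $\int_Kn\,d\mu\le0$. Hence $\mu|_K$ is carried by the zeros of $n$.

*Step 3: $n$ has no zero in $I$.* A zero at $0$ would require $\Theta(0-)\le0\le\Theta(0+)$, whereas $\Theta$ jumps downwards there.

Away from $0$, (4.4) and (4.5) give
$$\Theta'=-k\big[(\gamma r^2+2\lambda/\gamma)m+2rJ\big]+\lambda(1+2k/\gamma)\,qn.$$
Here $qn=(Ge^{\gamma(y-x)})^{1-s}n^s$ is continuous and vanishes with $n$. At a zero of $n$ we have $\Theta=0$, so $rJ=kr^2m\ge0$ and $\Theta'<0$. By (4.11), $n$ would be negative nearby, which is impossible.

Thus $\mu=0$ on $I$, and $q$ and $\psi$ are continuous and positive there. Equations (4.7) and (4.8) follow from (4.5) and (4.11). Together with (4.2) and (4.4), they form an analytic autonomous system for $(p,r,S,\psi,j)$, which gives analyticity.

At an endpoint of the kind described in the lemma, Step 2 applies to an interval $K$ ending there and shows that $\mu$ has no atom at that point. The profile would be continuous there, and the point would belong to $I$.

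*Step 4: stretching.* Let $\zeta$ be smooth, with $\zeta(0)=0$ and $\zeta'$ compactly supported in $I\setminus\{0\}$. For small $\varepsilon$ of either sign, compose $p$ and $S$ with $x\mapsto x+\varepsilon\zeta(x)$. The resulting pair is admissible in Step 1, and $R$ has the compactly supported density
$$\varepsilon\Big\{\zeta'\big[S''+(kp-\gamma r)S'+\tfrac12(\psi-1)p'\big]+\tfrac12\zeta''S'\Big\}+O(\varepsilon^2).$$
By (4.10), its first-order term integrates to zero against $m$. Integrating by parts,
$$\int\zeta'm\,\big[S''+2jS'+(\psi-1)p'\big]dx=0.$$
Since $\zeta'$ is arbitrary, (4.9) follows. ∎

Identity (4.9) is the du Bois-Reymond first integral of the problem (see [6]). Because whole tails can be shifted, its constant is zero.

At the origin we have $S'=0$ and $S''\le0$. So (4.9) gives $(\psi-1)p'\ge0$ and $r'=-\psi p'$ there. Now subtract
$$\lambda(q-1)=\tfrac\alpha2(p'-\nu p^2)\qquad\text{from}\qquad\lambda(q\psi-1)=\tfrac\gamma2(r'+2kpr-\gamma r^2).$$
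We obtain, at $x=0$,
$$\lambda q(\psi-1)+\tfrac12(\alpha+\gamma\psi)p'=c\,b(p_0),\qquad(\psi-1)p'\ge0.\tag{4.12}$$

**Proof of Theorem 4.1.** Suppose first that $b^*=0$. Lemma 4.3 gives $p_0=z$, and (4.12) gives $\psi(0)=1$ and $p'(0)=0$. At these values the derivatives of $p,r,S,\psi$ vanish whatever $j$ is, so the four functions are constant on $I$. An implementable profile is continuous, so $I=\mathbb R$ and $w$ is affine with slope $z$.

Now let $b^*\ne0$. We have $w=y-sS+c^{-1}\log\psi$, and $j$ jumps by $1/G(0)$ at the origin. Lemma 4.4 therefore gives the stated regularity, together with
$$w'(0+)-w'(0-)=\frac{2(\psi(0)-1)}{c\,\psi(0)\,G(0)}.\tag{4.13}$$

We first show that $\psi(0)\ne1$. By (4.9),
$$\big(S'e^{2\int_0^xj}\big)'=-(\psi-1)p'\,e^{2\int_0^xj}.$$
Since $S$ is maximal at $0$, the product $(\psi-1)p'$ cannot be negative throughout a punctured one-sided neighbourhood of $0$. Suppose that $\psi(0)=1$. Then (4.7) gives $\psi'(0\pm)=\psi_1:=2D(z-p_0)$, and there are three cases.

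- If $\psi_1\ne0$ and $p'(0)\ne0$, the product is equivalent to $\psi_1p'(0)x$, which is negative on one side.
- If $\psi_1\ne0$ and $p'(0)=0$, differentiating (4.2) gives $p''(0\pm)=-2\lambda q(0)\psi_1/c$. The product is equivalent to $-2\lambda q(0)\psi_1^2x^2/c$.
- If $\psi_1=0$, then $p_0=z$, and $p'(0)=-r'(0)=2b^*$ by (4.12). Differentiating (4.7) gives $\psi''(0\pm)=-4Db^*$. The product is equivalent to $-4D(b^*)^2x^2$.

Each case is impossible, so $\psi(0)\ne1$. By (4.12) and (4.13), the kink is nonzero and has the sign of $b(p_0)$.

If $b(p_0)$ and $b(z)$ had opposite signs, $b$ would have a zero $p_1$ strictly between $p_0$ and $z$. On $[0,2]$, $g$ is a strictly concave quadratic with its maximum at $z$. We would get $g(p_1)>g(p_0)$, contrary to Lemma 4.3. ∎

### 4.4 Existence

**Lemma 4.5.** *The cost $\mathcal C$ attains its minimum on $\mathcal P$.*

*Proof.* Let $(p_i)$ be a minimising sequence. The $p_i$ are uniformly bounded, and the functions $p_i(x)+Cx$ are nondecreasing for a common constant $C$. By Helly's theorem, a subsequence converges to some $p$ at its continuity points. The nonnegative measures $M_i=\frac\alpha{2\lambda}(dp_i-F(p_i)dx)$ converge vaguely to the corresponding measure $M$, so $p\in\mathcal P$. The weights $E_i=\lambda G_ie^{\gamma(y_i-x)}$ converge locally uniformly to the corresponding weight $E$.

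Let $K$ be an interval whose endpoints are continuity points of $p$. Jensen's inequality gives
$$\liminf_i\int_KE_i\,q_i^{-\gamma/\alpha}\ge|K|\,\min_KE\,\big(M(K)/|K|\big)^{-\gamma/\alpha}.$$
Sum over a partition of a compact interval and let its mesh tend to zero. Lebesgue's differentiation theorem and Fatou's lemma yield $\liminf_i\mathcal C(p_i)\ge\int Eq^{-\gamma/\alpha}=\mathcal C(p)$. ∎

**Proof of Theorem 4.2.** Let $p$ minimise $\mathcal C$ on $\mathcal P$. Under (H) we have $I=\mathbb R$, so $\mu=0$ and $q>0$. Also $|p|<\bar p$, since $p'>0$ wherever $|p|=\bar p$. We check condition (c) of Lemma 4.2, which excludes punishments at infinity.

Suppose that $\Delta=\bar p+p$ is integrable on $\mathbb R_+$. From $\Delta'=-\nu(\bar p-p)\Delta+2\lambda q/\alpha$ we see that $q$ is integrable on $\mathbb R_+$ and that $\Delta(x)\ge\Delta(0)e^{-2\nu\bar px}$. Moreover $e^{2\nu y}$ lies between two positive multiples of $e^{-2\nu\bar px}$.

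By (4.5), $(\rho m)'=-(\rho^2+2\lambda)m+2\rho J$. Since $|\rho|$ is bounded above and away from zero, and $J\to0$, we get $m\to0$ at infinity. Multiplied by $m$, identity (4.9) reads $np'+mr'+2JS'=0$. As $p$ and $r$ are bounded, this gives
$$\nu(\bar p-p)\,\Delta\,n=\frac{2\lambda}\Gamma qn+O(m+|J|).$$
Both $\Delta$ and $qn$ are integrable, so their sum tends to zero along some sequence $x_i\to\infty$. Along this sequence $\Delta n\to0$, and therefore $ne^{2\nu y}\to0$.

On $\mathbb R_+$, (4.5) gives
$$\Theta=\frac k\gamma\rho m-\Big(1+\frac{2k}\gamma\Big)J\ge-\Big(1+\frac{2k}\gamma\Big)J.$$
Integrate (4.11) from $x$ to $x_i$ and let $i\to\infty$. Since $J$ decreases, we obtain $n\le CJ$ for a constant $C$. Then $J'\ge-C\lambda qJ$ with $q$ integrable, so $J$ cannot tend to zero. This is a contradiction.

The argument on $\mathbb R_-$ is the same, with $\Delta=\bar p-p$ and the bound $\Theta\le(1+2k/\gamma)|J|$.

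Hence $p$ is implementable, and an optimal wage exists. The regularity of every optimal wage follows from Lemma 4.4 with $I=\mathbb R$. Its kink is positive by Theorem 4.1 and Remark 2.1. ∎

## 5 Explicit contracts under a high shutdown intensity

We now drop (H), fix $\gamma_A,\gamma_P,\kappa$ and $A\ge2k$, and let $\lambda$ grow. This regime includes the case $b^*<0$.

### 5.1 The Optimal contract

Let $\beta>1$ be defined by $\beta(\beta+1)=2D/c$. Denote by $S^{\rm opt}$ the supremum of the surplus over all wages, and by $S^{\rm aff}$ its supremum over affine wages.

**Theorem 5.1.** *For all sufficiently large $\lambda$, an optimal wage exists, and every optimal wage is real-analytic on each of the two closed half-lines. For any choice of optimal wages $w_\lambda$, as $\lambda\to\infty$,*
$$\sqrt{2\lambda}\,\Big(w_\lambda'\big(u/\sqrt{2\lambda}\big)-z\Big)\longrightarrow\operatorname{sgn}(u)\,\frac{2b^*}{\beta}\Big(\frac1{1+\beta}+(\beta-1)e^{-\beta|u|}\Big)$$
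*uniformly in $u\ne0$. Moreover,*
$$\lambda^2(S^*-S^{\rm aff})\to\frac{c\,(b^*)^2}2,\qquad\lambda^2(S^*-S^{\rm opt})\to\frac{c\,(b^*)^2}2\Big(1-\frac1{(1+\beta)^2}\Big).$$

*Proof. Step 1: affine wages.* Put $g_A=H(p)-\alpha p^2/2$ and $g_P=g(p)-g_A$. When it is finite, the surplus of an affine wage with slope $p$ is
$$\alpha^{-1}\log(1+\alpha g_A/\lambda)+\gamma^{-1}\log(1+\gamma g_P/\lambda)\le g(p)/\lambda.$$
The best slopes therefore tend to $z$. Near $z$ we have $\alpha g_A^2+\gamma g_P^2=\Gamma g(p)^2+c\,b(p)^2$. Expanding the logarithms to second order gives the limit for $S^{\rm aff}$.

*Step 2: rescaling.* Let $p$ minimise $\mathcal C$ on $\mathcal P$. Use the variable $u=\sqrt{2\lambda}\,x$, with dots for derivatives in $u$, and define on $I$
$$P=\sqrt{2\lambda}\,(p-z),\quad\Phi=\lambda(\psi-1),\quad\ell=\lambda^2(S^*-S),\quad\iota=2j/\sqrt{2\lambda}.$$
Write $Y=(P,\Phi,\ell,\dot\ell)$. Lemma 4.3 gives $\ell\ge0$ and $\dot\ell(0)=0$. By (4.5), $\iota$ has the sign of $u$, and $|\iota|\le3$ for large $\lambda$.

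The initial value $Y(0)$ is bounded. Indeed, Step 1 bounds $\ell(0)$. The inequality of Lemma 4.3 then gives $g^*-g(p_0)=O(1/\lambda)$, which bounds $P(0)$. Finally, (4.12) gives $\psi^{s-1}|\psi-1|=O(1/\lambda)$ at $0$, which bounds $\Phi(0)$.

Equations (4.2) and (4.7)–(4.9) become
$$\begin{aligned}\dot P&=2b^*-2\Phi/c+o(1),&\dot\Phi&=-DP+\iota\Phi+o(1),\\ \dot\iota&=\iota^2-1+o(1),&\ddot\ell&=-\iota\dot\ell+\tfrac12\Phi\dot P.\end{aligned}\tag{5.1}$$
Since $h'(1)=0$ and $h''(1)=\Gamma/c$, equation (4.6) becomes
$$\ell=\ddot\ell+\frac{DP^2}4+\frac{\Phi^2}{2c}+o(1).\tag{5.2}$$
The errors tend to zero uniformly for $Y$ in bounded sets.

*Step 3: limit trajectories.* Let $\lambda_i\to\infty$, and let $u_i\ge0$ be points of the rescaled intervals $I$ at which $Y_i$ is bounded. The leading terms of (5.1) are linear in $(P,\Phi)$, and then in $\dot\ell$, with the bounded coefficient $\iota$. By Gronwall's lemma, $Y_i$ stays bounded over any fixed length to the right of $u_i$. There $p\to z$ and $\psi\to1$, so the last assertion of Lemma 4.4 shows that $I$ does not end within that length.

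A subsequence of $(Y_i,\iota_i)(u_i+\cdot)$ thus converges, locally uniformly on $\mathbb R_+$, to a solution of (5.1)–(5.2) without errors. The only solution of $\dot\iota=\iota^2-1$ that stays in $[0,3]$ is $\iota\equiv1$. The equations for $(P,\Phi)$ then have exponents $-\beta$ and $1+\beta$. If the growing mode were present, we would have
$$\Phi\dot P=c\big(b^*-\tfrac12\dot P\big)\dot P\to-\infty,$$
and hence $\ell\to-\infty$. As $\ell\ge0$, every limit satisfies
$$\dot P=\beta\Big(\frac{cb^*}D-P\Big),\qquad\Phi=c\big(b^*-\tfrac12\dot P\big),\qquad\dot\ell=-\ell+b^*\Phi-\frac{\Phi^2}{2c}+\frac{DP^2}4.\tag{5.3}$$
On the negative half-line we find in the same way $\iota\equiv-1$ and $\dot P=\beta(cb^*/D+P)$.

Take $u_i=0$ on both sides. Continuity of $P$ and $\Phi$ forces $P(0)=0$, and $\dot\ell(0)=0$ then determines $\ell(0)$. So the limit $Y^\infty$ is unique, with
$$P=\operatorname{sgn}(u)\frac{cb^*}D\big(1-e^{-\beta|u|}\big),\qquad\Phi=cb^*\Big(1-\frac{e^{-\beta|u|}}{1+\beta}\Big),$$
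$$\ell(0)=\frac{c\,(b^*)^2}2\Big(1-\frac1{(1+\beta)^2}\Big).$$

*Step 4: uniform convergence.* Suppose that, along a sequence, $|Y_i-Y^\infty|$ reaches a fixed $\varepsilon>0$ for the first time at $u_i>0$. Then $u_i\to\infty$. Apply Step 3 at $u_i-1,u_i-2,\dots$ and extract a diagonal subsequence. We obtain a bounded solution of (5.3) on $\mathbb R_-$, whose value at $0$ is at distance $\varepsilon$ from the rest point $Y^\infty(+\infty)$. But the only solution of (5.3) that is bounded on $\mathbb R_-$ is this rest point, a contradiction. The negative half-line is treated in the same way.

Thus $Y\to Y^\infty$ uniformly on $I$, and the last assertion of Lemma 4.4 gives $I=\mathbb R$ for large $\lambda$. Applying Step 3 to arbitrary sequences shows that $\iota\to\operatorname{sgn}(u)$ uniformly as well.

In particular $q\to1$ uniformly, so $p$ is implementable by Lemma 4.2(a). An optimal wage therefore exists, and the profile of every optimal wage minimises $\mathcal C$ on $\mathcal P$. Finally,
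$$\sqrt{2\lambda}\,(w'-z)=P+2\dot\Phi/c+o(1),\qquad\lambda^2(S^*-S^{\rm opt})=\ell(0),$$
which gives the two remaining limits. ∎

### 5.2 Model analysis

Suppose that $b^*\ne0$. For large $\lambda$, the number of at-the-money calls in the wage satisfies
$$w_\lambda'(0+)-w_\lambda'(0-)\sim\frac{4\beta\,b^*}{(1+\beta)\sqrt{2\lambda}}.$$
It is proportional to the coefficient of the missing clause. When $b^*>0$, the limiting correction to the linear wage is convex at the strike but concave on each side of it, because $\beta>1$. This curvature is absent from the benchmark of Section 3, where effort does not respond to the wage.

Options are an imperfect substitute for the clause. Theorem 5.1 gives
$$\frac{S^{\rm opt}-S^{\rm aff}}{S^*-S^{\rm aff}}\longrightarrow\frac1{(1+\beta)^2}<\frac14.$$
When the shutdown intensity is high, even the best function of final output recovers less than a quarter of what an affine wage loses by omitting the shutdown date.

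## 6 Appendix

Fix a wage $w$, and put
$$\phi=\lambda e^{-\alpha w}>0,\qquad\Lambda_t=\exp\Big(-\lambda t+\frac{\alpha\kappa}2\int_0^ta_u^2\,du\Big),\qquad Q^a_t=\mathbb E^a\Big[\int_t^\infty\Lambda_u\phi(X_u)\,du\,\Big|\,\mathcal F_t\Big].$$
The agent minimises $Q_0^a$. We allow any starting point for $X$. The Hamilton–Jacobi–Bellman equation is
$$\tfrac12v''+\min_{|a|\le A}\Big\{av'+\Big(\frac{\alpha\kappa a^2}2-\lambda\Big)v\Big\}+\phi=0,\tag{6.1}$$
which is (4.1) for $v=e^{-\alpha y}$. We use two elementary facts.

**(i)** Suppose that $y$ is Lipschitz and that $dy'\ge\big(F(y')+\frac{2\lambda}\alpha e^{\alpha(y-w)}\big)dx$ as measures. Then the agent's certainty equivalent is at least $y$. Indeed, under the effort $a(y'(X))$, the Itô–Tanaka formula shows that $\Lambda_te^{-\alpha y(X_t)}+\int_0^t\Lambda_u\phi(X_u)\,du$ is a nonnegative local supermartingale, and Fatou's lemma applies.

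**(ii)** If $\xi$ is $\mathcal F_1$-measurable with values in $[0,1]$, then $\mathbb E^a[\xi]\ge e^{-A^2}\mathbb E^0[\xi]^2$. This follows from Girsanov's theorem and the Cauchy–Schwarz inequality.

**Proof of Lemma 4.1.** Consider (6.1) on $[-N,N]$, with $\phi\wedge N$ in place of $\phi$ and zero boundary values. The nonlinearity is globally Lipschitz, the source is bounded, and the constants $0$ and $N/\lambda$ are a lower and an upper solution. The theorem on lower and upper solutions [8] gives a solution $v_N\in W^{2,\infty}$ lying between them.

Itô's formula under the minimising feedback bounds $v_N$ below by the expected discounted integral of $\phi\wedge N$ up to the exit time. By (ii), $v_N$ is positive on $(-N,N)$, and $v_N(0)$ is bounded away from zero uniformly in $N\ge1$.

We next use the usual verification argument [9], taking care of the term at infinity. Let $a$ be an effort with $Q_0^a<\infty$, so that $\mathbb E^a[Q^a_t]\to0$. By (ii), there is $c_N>0$ such that $Q^a_t\ge c_N\Lambda_t$ on $\{|X_t|\le N\}$. Apply Itô's formula from $t$ to the earlier of $t'$ and the next exit from $(-N,N)$. On $\{|X_t|<N\}$ it gives
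$$\Lambda_tv_N(X_t)\le Q^a_t+\frac N{\lambda c_N}\,\mathbb E^a[Q^a_{t'}\,|\,\mathcal F_t].$$
Letting $t'\to\infty$, we get $\Lambda_tv_N(X_t)\le Q_t^a$. In particular $v_N(0)$ is bounded above.

The function $p_N=-v_N'/(\alpha v_N)$ satisfies
$$p_N'=F(p_N)+\frac{2(\phi\wedge N)}{\alpha v_N}\ge F(p_N).$$
Since $F$ grows quadratically, $|p_N|$ is bounded on $[1-N,N-1]$ by a constant independent of $N$; otherwise $p_N$ would blow up within distance one. So $\log v_N$ is locally bounded, uniformly in $N$. Integrating the equation shows that $\phi$ is locally integrable, and the $p_N$ are then locally equicontinuous.

A subsequence converges to a solution $v=e^{-\alpha y}$ of (6.1), with $p=y'$ bounded and $\Lambda_tv(X_t)\le Q^a_t$. Together with (i), this identifies $y$ as the certainty equivalent and $a(p(X))$ as a best reply. For any effort with $Q^a_0<\infty$, Itô's formula now yields
$$Q_0^a\ge v(0)+\alpha\,\mathbb E^a\int_0^t\Lambda_uv(X_u)\Big[H(p(X_u))-a_up(X_u)+\tfrac\kappa2a_u^2\Big]du.$$
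The bracket is nonnegative and vanishes only when $a_u=a(p(X_u))$, which proves uniqueness. ∎

**Proof of Lemma 4.2.** By (i) and Lemma 4.1, the certainty equivalent for the wage $w=y-\alpha^{-1}\log q$ is $y+\delta$, where $\delta\ge0$ and $\delta'$ is bounded. We must show that $\delta=0$. Subtracting the two versions of (4.1) gives
$$\delta''=\vartheta\delta'+\frac{2\lambda}\alpha q\,(e^{\alpha\delta}-1),\tag{6.2}$$
where $\vartheta$ is a bounded function. If $\delta'\equiv0$, then $\delta=0$. Otherwise, since $\delta'e^{-\int\vartheta}$ is nondecreasing, either $\delta'>0$ on a half-line $[x_1,\infty)$ or $\delta'<0$ on a half-line $(-\infty,x_1]$. In cases (a) and (b) we exclude the first possibility, the second being symmetric.

(a) Integrating (6.2) gives, for $x\ge x_1$ and $t>0$,
$$\int_x^{x+t}(e^{\alpha\delta}-1)\le C\big(1+\delta(x+t)-\delta(x)\big).$$
The choice $t=1$ shows that $\delta$ is bounded on $[x_1,\infty)$. Letting $t\to\infty$ then gives a contradiction.

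(b) After increasing $x_1$, we may assume that $p$ coincides on $[x_1,\infty)$ with an implementable profile. Let $w_0$ be a wage that implements the latter, with certainty equivalent $y_0$. By (6.2), the function $y_0+(\delta-\delta(x_1))1_{[x_1,\infty)}$ satisfies the inequality in (i) for $w_0$, its kink at $x_1$ being convex. It exceeds $y_0$ on $(x_1,\infty)$, which contradicts (i).

(c) Both $U=e^{-\nu y}$ and $Ue^{-\nu\delta}$ solve
$$U''=(\nu\bar p)^2U-\frac{2\lambda\nu}\alpha e^{-\alpha w}U^{-k/\nu}.$$
Their difference $Z$ therefore satisfies $0\le Z\le U$ and $Z''\ge(\nu\bar p)^2Z$. The divergence of the two integrals means that $U=o(e^{\nu\bar p|x|})$ at $\pm\infty$. For every $\varepsilon>0$, the function $Z-\varepsilon\cosh(\nu\bar px)$ thus tends to $-\infty$ at both ends and cannot have a positive maximum. Hence $Z=0$ and $\delta=0$. ∎
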